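\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\def\myparagraph#1{\vspace{4pt}\noindent{\bf #1~~}}
\def\DC{{\lceil\Delta\rceil}}
\def\calF{{\cal F}}
\def\E{{\mathbb E}}
\def\AdjustFlow{\mbox{\tt AdjustFlow}}
\DeclareMathOperator{\fr}{fr}

\title{\Large\bf Upper and lower bounds for scaling a submodular term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov's capacity scaling algorithm for a sum of submodular terms charges each term $\alpha$ augmentations per phase. The charge must be valid for every feasible flow of the previous phase. For a term on $m$ nodes he obtained $\alpha=O(m)$ if the term depends only on cardinality, and $\alpha=O(m^2)$ in general. We ask how small $\alpha$ can be made by scaling the term differently.

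We show that every term can be scaled with $\alpha=O(m^{4/3})$. We then give an explicit term, depending on two cardinalities, for which this is optimal among all schemes that either respect the symmetries of the term or change it by a submodular function. Iwata's rounding and the new scheme do both. For the same term, every scheme in the framework has $\alpha=\Omega(m^{5/4}/\log^{3/4}m)$, so the linear bound does not extend from one cardinality to two.
\end{abstract}

\section{Introduction}
This paper is about capacity scaling for objective functions
$$
S\;\mapsto\;\sum_{Q} f_Q(S\cap Q)\qquad\quad S\subseteq V
$$
where $|V|=n$ and each $f_Q$ is an integer-valued submodular function on a subset $Q\subseteq V$, with values bounded by $U$. Kolmogorov~\cite{Kolmogorov} minimized such sums in time
$$
O\Big(\big(n+\sum\nolimits_Q\alpha_Q\big)\big(n+\sum\nolimits_Q\beta_Q\big)\log U\Big).
$$
Here $\alpha_Q$ is the share of term $f_Q$ in the number of augmentations in a phase, and $\beta_Q$ is its share in the cost of one augmentation. With $m=|Q|$, he obtained the following values up to constant factors:
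\begin{itemize}
\item[(a)] pairwise terms: $(\alpha_Q,\beta_Q)=(1,1)$;
\item[(b)] terms $g(|S|)$: $(m,m)$;
\item[(c)] terms $g(|S\cap Q'|,|S\cap Q''|)$ with disjoint blocks $Q',Q''$: $(m^2,m)$;
\item[(d)] general terms: $\alpha_Q=m^2$, and $\beta_Q$ is $m^2$ plus the time of $m$ oracle calls.
\end{itemize}

In the phase with step size $\Delta$ the algorithm replaces $f_Q$ with a submodular function $f^\Delta_Q$. It also needs a rule for choosing residual arcs and a way of passing the flow to the next phase. We call these three ingredients a {\em scaling scheme} (Definition~\ref{def:scheme}). The quadratic values in (c) and (d) come from the scheme of Iwata~\cite{Iwata}, which for $\Delta\ge1$ uses
\begin{equation}
f^\Delta_Q(S)=\Delta\lfloor f_Q(S)/\Delta\rfloor+\Delta\, b(S),\qquad b(S)=|S|\cdot|Q-S|.
\label{eq:iwata}
\end{equation}
Can another scheme bring (c) and (d) down to the linear value of (b)? We show that the quadratic value can be improved by a polynomial factor, and that the linear value is impossible.

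\begin{theorem}\label{th:upper}
Every term on $m$ nodes has a scaling scheme with $\alpha_Q=O(m^{4/3})$. For terms of type (c), with $g$ evaluated in constant time, it can be implemented with $\beta_Q=O(m\log m)$. In general $\beta_Q=O(m^2+mh_Q)$, where $h_Q$ is the time to find the minimum and the minimal minimizer of $f_Q(X)-z(X)$ over an interval $X^-\subseteq X\subseteq X^+$, for an arbitrary $z\in\mathbb Z^Q$.
\end{theorem}

For example, for $O(n)$ pairwise terms and $O(1)$ terms of type (c), the bound $O(n^3\log U)$ of~\cite{Kolmogorov} becomes $O(n^{7/3}\log n\log U)$.

Call a scheme {\em regular} if for each $\Delta$ at least one of the following holds:
\begin{itemize}
\item[(R1)] $f^\Delta_Q$ is invariant under all permutations of $Q$ that preserve $f_Q$;
\item[(R2)] $f^\Delta_Q-f_Q$ is submodular.
\end{itemize}
Any deterministic construction that ignores the names of nodes satisfies (R1). Function~\eqref{eq:iwata} and the scheme of Theorem~\ref{th:upper} satisfy both conditions.

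\begin{theorem}\label{th:lower}
Split $Q$ into blocks $Q',Q''$ of sizes $\lfloor m/2\rfloor,\lceil m/2\rceil$, and consider the term of type (c)
\begin{equation}
f_Q(S)=|S\cap Q'|\cdot|Q''-S|+m^5\cdot[\,\varnothing\ne S\ne Q\,]
\label{eq:hard}
\end{equation}
where $[\cdot]$ is the indicator of a condition.
\begin{itemize}
\item[(i)] Every regular scaling scheme for this term has $\alpha_Q=\Omega(m^{4/3})$.
\item[(ii)] Every scaling scheme for this term has $\alpha_Q=\Omega(m^{5/4}/\log^{3/4}m)$.
\end{itemize}
\end{theorem}

Thus in cases (c) and (d) the optimal worst-case exponent is exactly $4/3$ for regular schemes, and lies between $5/4$ and $4/3$ for arbitrary ones. Both parts of~\eqref{eq:hard} are familiar from computer vision. The first is the co-segmentation term of~\cite{HochbaumSingh}, up to a modular function, and the second is a Potts term~\cite{Kohli}.

Theorem~\ref{th:lower} puts no limit on the time spent by a scheme. It concerns the value $\alpha_Q$, which is a guarantee for all feasible flows of a phase, as are the bounds proved in~\cite{Kolmogorov}. It is not a lower bound on the running time of arbitrary algorithms, and it does not cover analyses that track a stronger invariant than feasibility.

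\myparagraph{Where the exponent comes from}
We drop the rounding in~\eqref{eq:iwata} and add only about $\Delta b(S)/r$. This costs $m^2/r$ augmentations. In return the nodes become almost linearly ordered, and a set with no outgoing residual arc differs from a tight set in $O(r)$ nodes. This costs a further $r^2$. The two costs balance at $r=m^{2/3}$. For the lower bound we show that, under a regular scheme that changes~\eqref{eq:hard} by $O(\Delta m^2/r)$, some feasible flow is stuck at an $\Omega(r)\times\Omega(r)$ bipartite graph. Each edge of this graph is too thin for an augmentation, but their total capacity is large.

\myparagraph{Related work}
Function $b$ is used without rounding by Fleischer, Iwata and McCormick~\cite{FIM} and by Iwata, Fleischer and Fujishige~\cite{IFF}. There its coefficient is of the order of the step size, and the bound on the number of augmentations in a phase is again quadratic. Rounding with a cardinality correction also appears in the recent work of Harks~\cite{Harks}. We know of no earlier scheme with subquadratic $\alpha_Q$ for (c) or (d), and of no earlier superlinear lower bound that allows $f^\Delta_Q/\Delta$ to be fractional.

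There are also methods of a different kind, such as cutting planes~\cite{LSW} and the reduction of Axiotis et al.~\cite{Axiotis} to $\tilde O(\max_Q|Q|^2)$ maximum flow computations for polynomially bounded terms. In many regimes they are faster than augmenting paths, and we do not claim the best overall running time.

\section{Problem formulation}\label{sec:formulation}
From now on we fix one term and drop the subscript $Q$. As in~\cite{Kolmogorov}, we subtract a modular function so that $f:2^Q\to\mathbb Z$ is non-negative and $f(\varnothing)=f(Q)=0$. We write $z(S)=\sum_{i\in S}z_i$ and $x_+=\max\{x,0\}$, and $\chi_i$ is the $i$-th unit vector. The base polyhedron of $f$ is
$$
B(f)=\{\varphi\in\mathbb R^Q\mid \varphi(S)\le f(S)\;\;\forall S\subseteq Q,\;\;\varphi(Q)=0\}.
$$
Its vertices are integral, and $f(S)=\max_{\varphi\in B(f)}\varphi(S)$~\cite{Fujishige:book}. The parameter $\Delta$ ranges over $\frac12,1,2,4,\ldots$. In the $\Delta$-phase, sending flow from $i$ to $j$ adds $\DC(\chi_i-\chi_j)$ to $\varphi$. The next definition collects what the algorithm of~\cite[section 5]{Kolmogorov} needs from a term.

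\begin{definition}\label{def:scheme}
A {\em scaling scheme} for $f$ specifies the following for each $\Delta$.
\begin{itemize}
\item A real-valued submodular function $f^\Delta$ with $f^\Delta(\varnothing)=f^\Delta(Q)=0$, such that the set of feasible flows $\calF^\Delta=B(f^\Delta)\cap\DC\mathbb Z^Q$ is non-empty.
\item A map $\AdjustFlow^\Delta:\calF^{2\Delta}\to\calF^\Delta$.
\item For each $\varphi\in\calF^\Delta$, a transitive set $\bar A^\Delta(\varphi)$ of arcs between distinct nodes of $Q$. If $(i_1,j_1),\ldots,(i_q,j_q)$ are node-disjoint arcs and $(i_a,j_{a'})$ is not an arc whenever $a<a'$, then
\begin{equation}
\varphi+\DC\sum\nolimits_a(\chi_{i_a}-\chi_{j_a})\in B(f^\Delta).
\label{eq:safe}
\end{equation}
\end{itemize}
For $\Delta=\frac12$ we require that $f^\Delta=f$ and that the arcs are all pairs $(i,j)$ with $\varphi+\chi_i-\chi_j\in B(f)$.

A set is {\em closed} if no arc leaves it. The scheme {\em has value $\alpha$} if
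\begin{equation}
f^\Delta(S)-\varphi(S)+\|\varphi-\varphi^\circ\|_1\le\alpha\DC,\qquad \varphi=\AdjustFlow^\Delta(\varphi^\circ)
\label{eq:alpha}
\end{equation}
for all $\Delta$, all $\varphi^\circ\in\calF^{2\Delta}$ and all sets $S$ closed in $\bar A^{2\Delta}(\varphi^\circ)$.
\end{definition}

If every term has such a scheme, then a phase makes at most $2n+\sum_Q\alpha_Q$ augmentations~\cite[Proposition 6]{Kolmogorov}.

Section~\ref{sec:upper} constructs the scheme of Theorem~\ref{th:upper}, section~\ref{sec:lower} proves Theorem~\ref{th:lower}, and section~\ref{sec:implementation} bounds $\beta_Q$. The longer proofs are in the appendices. Section~\ref{sec:lower} can be read without section~\ref{sec:upper}.

\section{Capacity scaling without rounding}\label{sec:upper}
Let $r=\lceil m^{2/3}\rceil$, $\gamma=2/r$ and $R=4r$. We define
$$
f^\Delta(S)=f(S)+\lfloor\Delta\rfloor\,\gamma\, b(S).
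$$
Note that $\min\{|S|,|Q-S|\}\le\gamma b(S)\le m^{4/3}/2$.

\subsection{Adjusting the flow}
Given $\varphi^\circ\in\calF^{2\Delta}$, subtract $\lambda=\lceil2\Delta\gamma m\rceil$ from every component. The resulting integer vector $\psi$ satisfies $\psi(S)\le f(S)$ for all $S$. For each node $k$ in turn, increase $\psi_k$ by $\min\{f(S)-\psi(S)\mid k\in S\}$. Afterwards every node lies in a tight set, so $Q$ is tight and $\psi\in B(f)$. The total increase is $\lambda m$. This greedy step follows~\cite{Kolmogorov}.

If $\Delta\le1$, return $\varphi=\psi$. Otherwise obtain $\varphi$ by rounding each component of $\psi$ up or down to a multiple of $\Delta$, keeping the sum zero. Then $(\varphi-\psi)(S)\le\Delta\min\{|S|,|Q-S|\}$, so $\varphi\in\calF^\Delta$. In both cases
\begin{equation}
\|\varphi-\varphi^\circ\|_1\le2\lambda m+m\DC=O(m^{4/3})\DC.
\label{eq:adjust}
\end{equation}

\subsection{Residual arcs}\label{sec:arcs}
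Let $\Delta\ge1$, $\varphi\in\calF^\Delta$ and $F(X)=(f(X)-\varphi(X))/\Delta$. Let $-e$ be the point of minimum Euclidean norm in $B(F)$, and put
$$
\rho(X)=F(X)+e(X).
$$
Function $\rho$ is non-negative and submodular. By Fujishige's characterization of the minimum-norm base~\cite{Fujishige:80,Fujishige:book}, it vanishes on each set $\{k\mid e_k>t\}$, $t\in\mathbb R$. Hence this set is the minimal minimizer of $F(X)+t|X|$.

We call $\ell_k=\lceil e_k\rceil$ the {\em level} of node $k$. For $i\in Q$ define
\begin{align*}
L_i&=\{j\in Q\mid \ell_j\ge\ell_i\},\\
H_i&=\{j\in L_i\mid \ell_j\ge\ell_i+2\mbox{, or at least $R$ nodes have level in }[\ell_i,\ell_j]\,\}.
\end{align*}
Both are upper level sets of $e$. The definitions give
\begin{equation}
\rho(L_i)=\rho(H_i)=0,\qquad |L_i-H_i|<R,\qquad H_j\subseteq H_i\quad\forall j\in L_i.
\label{eq:LH}
\end{equation}
(For the middle claim, consider a node of the highest level in $L_i-H_i$.) Let $C_i$ be the minimal minimizer of the submodular function
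$$
\Phi(C)=F(C)+\sum_{k\in C}(\ell_k+1)
$$
over the sets $C\supseteq H_i\cup\{i\}$. We take
$$
\bar A^\Delta(\varphi)=\{(i,j)\mid j\in C_i,\;j\ne i\}.
$$
The following properties are proved in Appendix A.

\begin{proposition}\label{prop:arcs}
(a) Set $\bar A^\Delta(\varphi)$ is transitive. (b) Condition~\eqref{eq:safe} holds for any node-disjoint arcs. (c) Every closed set $S$ satisfies $f(S)-\varphi(S)\le(2R^2+m^{4/3}/2)\Delta$.
\end{proposition}

The left-hand side of~\eqref{eq:alpha} is at most $f(S)-\varphi^\circ(S)+\Delta\gamma b(S)+2\|\varphi-\varphi^\circ\|_1$. Part (c) for the $2\Delta$-phase and inequality~\eqref{eq:adjust} therefore give $\alpha=O(m^{4/3})$.

\section{Lower bounds}\label{sec:lower}
Let $f$ be the term~\eqref{eq:hard}, and fix a scheme with value $\alpha$. Any larger number is also a value of the scheme, and there is nothing to prove if $\alpha>m^{4/3}$. So we assume that $m\le\alpha\le m^{4/3}$ and that $m$ is large. All implied constants are absolute.

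\subsection{Reduction to a single phase}
Put $\mu=1/128$ and $\tilde f=\mu f^{128}$. For an integer vector $\varphi\in B(\tilde f)$, call a set $S$ {\em blocked} if $\varphi+\chi_i-\chi_j\notin B(\tilde f)$ for all $i\in S$, $j\notin S$.

\begin{proposition}\label{prop:single}
(a) $|\tilde f(S)-\mu f(S)|\le2\alpha$ for all $S$. (b) If $S$ is blocked for an integer vector $\varphi\in B(\tilde f)$, then $\mu f(S)-\varphi(S)\le\alpha$.
\end{proposition}
\begin{proof}
Fix $S$ and let $a^\Delta=\max\{\psi(S)\mid\psi\in\calF^\Delta\}$, so that $a^{1/2}=f(S)$. Suppose that $S$ is closed for $\varphi^\circ\in\calF^{2\Delta}$, and let $\psi=\AdjustFlow^\Delta(\varphi^\circ)$. Since $\psi(S)\le a^\Delta\le f^\Delta(S)$, condition~\eqref{eq:alpha} implies
\begin{equation}
|a^\Delta-\varphi^\circ(S)|\le\alpha\DC,\qquad 0\le f^\Delta(S)-a^\Delta\le\alpha\DC.
\label{eq:a}
\end{equation}
By~\eqref{eq:safe} with $q=1$, set $S$ is closed for a flow that attains $a^{2\Delta}$. Thus $|a^\Delta-a^{2\Delta}|\le\alpha\DC$. Summing over the phases gives $|a^\Delta-f(S)|\le\alpha\Delta$ for $\Delta\ge1$, and (a) follows from the second part of~\eqref{eq:a}. In (b), set $S$ is closed for $\varphi^\circ=128\varphi$, and we apply the first part of~\eqref{eq:a} with $\Delta=64$.
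\end{proof}

\subsection{Traps}
Let $N=\lfloor m/2\rfloor-1$. Fix sets $P'\subset Q'$ and $P''\subset Q''$ of size $N$, and let $P=P'\cup P''$. It is convenient to complement the nodes of $P''$. For $Y\subseteq P$ define
$$
\hat Y=(Q'-P')\cup(Y\cap P')\cup(P''-Y),\qquad G(Y)=\tilde f(\hat Y),\qquad u(Y)=G(Y)-\mu f(\hat Y).
$$
Set $\hat Y$ is never $\varnothing$ or $Q$, so $f(\hat Y)=(|Y\cap P'|+1)(|Y\cap P''|+|Q''-P''|)+m^5$.

Write $D_ku(Y)=u(Y\cup\{k\})-u(Y-\{k\})$. This value does not depend on whether $k\in Y$, and in particular $D_kD_ku=0$. We have $|u|\le2\alpha$ and
\begin{align}
D_kD_lG&=D_kD_lu\le0&&\mbox{if $k,l\in P'$ or $k,l\in P''$,}\label{eq:inblock}\\
D_iD_jG&=\mu+D_iD_ju&&\mbox{if $i\in P'$, $j\in P''$.}\label{eq:cross}
\end{align}

Let $\fr(x)=x-\lfloor x\rfloor$. A node $k\in P-Y$ is {\em aligned} at $Y$ if $\fr(G(Y))\le0.3$ and $\fr(D_kG(Y))\in[0.1,0.3]$.

\begin{definition}
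A {\em trap} is a triple $(Y,I,J)$, where $I\subseteq P'$ and $J\subseteq P''$ are non-empty sets of nodes aligned at $Y$, such that for all $i\in I$, $j\in J$
$$
D_iG(Y)-D_iG(Y\cup I)\le0.1,\qquad D_jG(Y)-D_jG(Y\cup J)\le0.1,\qquad D_iD_jG(Y)<0.1.
$$
\end{definition}

\begin{proposition}\label{prop:trap}
Every trap satisfies $\mu|I||J|\le7\alpha$.
\end{proposition}
\begin{proof}
We construct an integer base with a blocked set. Let $n_k=\lfloor D_kG(Y)\rfloor$. For $i\in I$ we have $n_i\le D_iG(Y)-0.1\le D_iG(Y\cup I)$, and similarly for $J$. By~\eqref{eq:inblock},
\begin{equation}
n(I')\le G(Y\cup I')-G(Y),\quad n(J')\le G(Y\cup J')-G(Y)\qquad\forall I'\subseteq I,\;J'\subseteq J.
\label{eq:n}
\end{equation}
Put $X^-=\hat Y-J$ and $X^+=\hat Y\cup I$. Sets $X^-$ and $Q-X^+$ are non-empty. Let $\varphi_i=n_i$ on $I$ and $\varphi_j=-n_j$ on $J$. On each of the sets $X^-$ and $Q-X^+$ choose integer components, as equal as possible, so that $\varphi(\hat Y)=\lfloor G(Y)\rfloor$ and $\varphi(Q)=0$.

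We check that $\varphi\in B(\tilde f)$. A set between $X^-$ and $X^+$ has the form $Z=(\hat Y\cup I')-J'$ with $I'\subseteq I$, $J'\subseteq J$. By~\eqref{eq:n} and the submodular inequality for $Z$ and $\hat Y$,
\begin{equation}
\varphi(Z)=\lfloor G(Y)\rfloor+n(I')+n(J')\le G(Y\cup I')+G(Y\cup J')-G(Y)\le\tilde f(Z).
\label{eq:Z}
\end{equation}
On sets other than $\varnothing$ and $Q$ we have $\tilde f=\mu m^5+O(m^2)$. Hence $n_k=O(m^2)$, and the components of $\varphi$ are at least $m^3$ on $X^-$ and at most $-m^3$ on $Q-X^+$. Suppose that $Z\ne\varnothing,Q$ is not between $X^-$ and $X^+$. Replacing it with $(Z\cup X^-)\cap X^+$ increases $\varphi(Z)$ by at least $m^3$ and changes $\tilde f(Z)$ by $O(m^2)$. So the constraint for $Z$ follows from~\eqref{eq:Z}.

Next, set $S=X^-\cup I$ is blocked. Indeed, for any $k\in S$ and $l\notin S$ we can choose $i\in I$, $j\in J$ so that $Z=(\hat Y\cup\{i\})-\{j\}$ contains $k$ but not $l$. This set has
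$$
\tilde f(Z)-\varphi(Z)=\fr(G(Y))+\fr(D_iG(Y))+\fr(D_jG(Y))+D_iD_jG(Y)<1.
$$
Finally, \eqref{eq:Z} and $|u|\le2\alpha$ give
$$
\varphi(S)\le G(Y\cup I)+G(Y\cup J)-G(Y)\le\mu f(S)-\mu|I||J|+6\alpha.
$$
The claim now follows from Proposition~\ref{prop:single}(b).
\end{proof}

\subsection{Finding a large trap}
Choose $p',p''$ independently and uniformly in $[\frac14,\frac34]$. Given these, let $Y$ contain each node of $P'$ with probability $p'$ and each node of $P''$ with probability $p''$, independently. The next proposition says that $u$ is nearly modular around $Y$. It is proved in Appendix B.

\begin{proposition}\label{prop:flat}
The following hold, and (a), (b) also hold with $P''$ in place of $P'$.
\begin{itemize}
\item[(a)] $\sum_{i\in P'}\E|D_iu(Y)|=O(\alpha)$ and $\sum_{i,k\in P'}\E|D_iD_ku(Y)|=O(\alpha)$.
\item[(b)] Let $I_0$ contain each node of $P'$ with probability $\sigma\le1/8$, independently of everything else. Then $\E\sum_{i\in I_0}\big(D_iu(Y)-D_iu(Y\cup I_0)\big)=O(\sigma^2\alpha)$.
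\item[(c)] There are matrices $M',M''$, determined by $(p',p'',Y)$, with $D_iD_ju(Y)=M'_{ij}+M''_{ij}$ for $i\in P'$, $j\in P''$, such that the rows of $M'$ and the columns of $M''$ satisfy
$$
\E\Big[\sum_{i\in P'}\|M'_{i\,\cdot}\|_2+\sum_{j\in P''}\|M''_{\cdot\,j}\|_2\Big]=O(\alpha\log^{3/2}N).
$$
\end{itemize}
\end{proposition}

Parts (a) and (c), the Cauchy--Schwarz inequality and $\alpha=O(N^{4/3})$ imply
\begin{equation}
\sum_{k,l\in P}\E|D_kD_lu(Y)|=O(\alpha\sqrt N\log^{3/2}N)=o(N^2).
\label{eq:small}
\end{equation}
From this we deduce in Appendix C that a scheme cannot avoid aligned nodes.

\begin{proposition}\label{prop:aligned}
There is an absolute constant $c>0$ such that, with probability at least $c$, each of $P'$, $P''$ contains at least $cN$ nodes aligned at $Y$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $v=\alpha/N\ge1$. Put $d=v$ if the scheme is regular and $d=v^2\log^3N$ otherwise. In both cases $v\le d=o(N)$. Call a pair $(i,j)\in P'\times P''$ {\em bad} if $D_iD_ju(Y)\ge0.08$. All other pairs have $D_iD_jG(Y)<0.1$.

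We claim that the following event $\cal E$ has probability at least $c/2$: there are sets $I^*\subseteq P'$, $J^*\subseteq P''$ of aligned nodes, each of size at least $cN/2$, with $O(dN)$ bad pairs between them. In each case below we start from the event of Proposition~\ref{prop:aligned} and discard an event of probability at most $c/2$.
\begin{itemize}
\item {\em $f^{128}$ satisfies (R1).} Then $D_iD_ju(Y)$ is the same for all $i\in P'-Y$, $j\in P''-Y$. If one aligned pair is bad, then at least $c^2N^2$ pairs are bad. By~\eqref{eq:small} this has probability $o(1)$.
\item {\em $f^{128}$ satisfies (R2).} Since $P''$ was complemented, $D_iD_ju\ge0$ for $i\in P'$, $j\in P''$. Given $p',p''$, the mean of $\sum_{i,j}D_iD_ju(Y)$ equals $\partial_{p'}\partial_{p''}\E[u(Y)\mid p',p'']$. Integrating over $p',p''$ shows that its overall mean is $O(\alpha)=O(dN)$. We apply Markov's inequality.
\item {\em The scheme is not regular.} By Markov's inequality we may assume that the sum of norms in Proposition~\ref{prop:flat}(c) is $O(N\sqrt d)$. After deleting at most $cN/2$ nodes from each block, all remaining rows of $M'$ and columns of $M''$ have norm $O(\sqrt d)$. Each of them has $O(d)$ entries that are at least $0.04$, and every bad pair gives such an entry.
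\end{itemize}
This proves the claim. We fix $I^*,J^*$ as functions of $(p',p'',Y)$.

Let $\epsilon\le1/8$ be a small constant. Sample $I_0\subseteq P'$ at rate $\sigma=\epsilon/v$ and $J_0\subseteq P''$ at rate $\tau=\epsilon/d$, independently of everything else. Call $i\in I_0$ {\em steep} if $D_iu(Y)-D_iu(Y\cup I_0)>0.1$, and similarly for $J_0$. These differences are non-negative by~\eqref{eq:inblock}. Now condition on $\cal E$, which increases the mean of a non-negative variable by a factor of at most $2/c$. Then:
\begin{itemize}
\item by Proposition~\ref{prop:flat}(b), the expected numbers of steep nodes in $I_0$ and $J_0$ are $O(\epsilon\sigma N)$ and $O(\epsilon\tau N)$;
\item the expected number of bad pairs between $I_0\cap I^*$ and $J_0\cap J^*$ is $O(\sigma\tau dN)=O(\epsilon\sigma N)$;
\item by Chebyshev's inequality, $|I_0\cap I^*|\ge c\sigma N/4$ and $|J_0\cap J^*|\ge c\tau N/4$ with probability $1-o(1)$, since $\sigma N\ge\tau N\to\infty$.
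\end{itemize}
Delete from $I_0\cap I^*$ and $J_0\cap J^*$ the steep nodes, and also the endpoint in $P'$ of every bad pair between the two sets. If $\epsilon$ is a small enough absolute constant, Markov's inequality gives an outcome in which the remaining sets $I,J$ satisfy $|I|\ge c\sigma N/8$ and $|J|\ge c\tau N/8$.

For $i\in I$, inequality~\eqref{eq:inblock} gives $D_iG(Y)-D_iG(Y\cup I)\le D_iu(Y)-D_iu(Y\cup I_0)\le0.1$, and similarly for $J$. So $(Y,I,J)$ is a trap. Proposition~\ref{prop:trap} yields $N^2/(vd)=O(vN)$, that is,
$$
v^2d=\Omega(N).
$$
For $d=v$ we get $\alpha=\Omega(N^{4/3})$. For $d=v^2\log^3N$ we get $\alpha=\Omega(N^{5/4}/\log^{3/4}N)$.
\end{proof}

\section{Efficient implementation}\label{sec:implementation}
To finish the proof of Theorem~\ref{th:upper} we bound the time that one breadth-first search spends in the term. The last phase ($\Delta=\frac12$) is that of~\cite{Kolmogorov}. In the other phases we recompute the arcs before each search. Only the levels are needed for this; vector $e$ appears in the analysis alone. Procedure $\AdjustFlow$ makes $m$ minimizations per phase, which is within the bounds below multiplied by $\alpha$.

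\myparagraph{General terms}
Inequality~\eqref{eq:e} in Appendix A gives $|e_k|\le\gamma m$, so there are $O(m^{1/3})$ possible levels. For an integer $t$, the set $\{k\mid\ell_k>t\}$ is the minimal minimizer of $F(X)+t|X|$ and takes one oracle call. Each $C_i$ takes one more call. Thus $\beta_Q=O(m^2+mh_Q)$.

\myparagraph{Terms of type (c)}
We may assume that $Q=Q'\cup Q''$. We break ties by adding an infinitesimal multiple of $|X|$, so that the minimal minimizer is the only one. Consider minimizing $f(X)-z(X)$ over an interval whose set of free nodes is $W$. Sort $W\cap Q'$ and $W\cap Q''$ by decreasing $z_k$. The optimum takes a prefix of each list. As observed in~\cite{Kolmogorov}, the values of the pairs of prefixes form a Monge matrix, and all its row minima can be found in time $O(|W|+1)$~\cite{SMAWK}.

We find the levels by bisection. The minimizer for the middle value of $t$ splits the free nodes between the two halves of the range. The sorted order does not depend on $t$, so the total time is $O(m\log m)$.

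All nodes $i$ of one level share the sets $H_i$ and $L_i$, and $H_i\subseteq C_i\subseteq L_i$ (Appendix A). If $W=L_i-H_i$ is empty then $C_i=H_i$. Otherwise $W$ consists of this level and possibly the next one, so the sets $W$ have total size at most $2m$. Form the matrix for $W$ with $z_k=\varphi_k-\Delta(\ell_k+1)$. Let $z^a$ be the $a$-th largest value in $W\cap Q'$, and let $\kappa(a)$ be the minimum of the row that takes $a$ nodes of $W\cap Q'$. Suppose that $i$ has position $a_0$ in this list. The best set that contains $i$ and takes $a\ge1$ nodes of $W\cap Q'$ has value
$$
\kappa(a)\quad\mbox{if }a\ge a_0,\qquad\qquad \kappa(a)+z^a-z^{a_0}\quad\mbox{if }a<a_0.
$$
Suffix minima of $\kappa(a)$ and prefix minima of $\kappa(a)+z^a$ therefore determine each $C_i$ in constant time. Nodes of $Q''$ are treated symmetrically.

Each $C_i$ is now described as the union of $\{i\}$, prefixes of two lists, and $H_i$, which is a prefix of the list of all nodes sorted by level. The search keeps a pointer to the first unscanned entry of each list, and so scans $O(m)$ entries in total. Thus $\beta_Q=O(m\log m)$.

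\section{Conclusions and future work}
A general submodular term can be scaled at a cost of $O(m^{4/3})$ augmentations per phase. For regular schemes this value of $\alpha$ is optimal, already for a term that depends on two cardinalities.

Two questions remain. First, for schemes that are not regular we have not closed the gap between the exponents $5/4$ and $4/3$. Second, the proof of Theorem~\ref{th:lower} exhibits a feasible flow at which augmentation is stuck, but does not force the algorithm to visit it. A method that keeps its flows in a suitable subset of the base polyhedron might avoid such flows. The proof uses~\eqref{eq:safe} only for single arcs, so relaxing transitivity or the condition on several arcs would not by itself reduce $\alpha$ below our bounds.

\section*{Appendix A: Proof of Proposition~\ref{prop:arcs}}
Put $w_k=\ell_k+1-e_k\in[1,2)$, so that $\Phi(C)=\rho(C)+w(C)$. Since $\rho$ is non-negative and submodular, both $\rho(X\cup X')$ and $\rho(X\cap X')$ are at most $\rho(X)+\rho(X')$. In particular $\rho(C_i\cap L_i)\le\rho(C_i)$, and $w>0$ then forces $C_i\subseteq L_i$. From $\Phi(C_i)\le\Phi(L_i)$ and~\eqref{eq:LH} we get
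\begin{equation}
\rho(C_i)\le w(L_i-C_i)\le2R.
\label{eq:Ci}
\end{equation}

Define
$$
\Psi(t)=\max_{0\le x\le m}\{\gamma x(m-x)-tx\},\qquad \delta(t)=\Psi(t)-\sum_{k\in Q}(e_k-t)_+.
$$
For $X=\{k\mid e_k>t\}$ we have $e(X)=-F(X)\le\gamma b(X)$, because $\varphi\in B(f^\Delta)$. Hence $\delta(t)\ge0$ for all $t$.

Conversely, suppose that a vector $y$ satisfies $\sum_k(y_k-t)_+\le\Psi(t)$ for all $t$. Given a set $X$, take $t=\gamma(m-2|X|)$, for which the maximum in $\Psi(t)$ is attained at $x=|X|$. Then
\begin{equation}
y(X)\le t|X|+\Psi(t)=\gamma b(X).
\label{eq:dual}
\end{equation}
For $y=e$, together with $e(Q)=0$, this gives
\begin{equation}
|e(X)|\le\gamma b(X)\qquad\forall X\subseteq Q.
\label{eq:e}
\end{equation}

\myparagraph{Proof of part (a)}
Let $j\in C_i$. Then $j\in L_i$, so $H_j\subseteq H_i\subseteq C_i$. Thus $C_i\cap C_j$ contains $H_j\cup\{j\}$. We have $\Phi(C_i\cup C_j)\ge\Phi(C_i)$, so submodularity gives $\Phi(C_i\cap C_j)\le\Phi(C_j)$. By the minimality of $C_j$ we get $C_j\subseteq C_i$.

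\myparagraph{Proof of part (b)}
Call an arc $(i,j)$ {\em outer} if $j\in H_i$, and {\em inner} otherwise. Given node-disjoint arcs, let $z'$ and $z''$ be the sums of $\chi_i-\chi_j$ over the inner and the outer ones. We will show that for every $X\subseteq Q$
$$
z'(X)\le\rho(X),\qquad e(X)+z''(X)\le\gamma b(X).
$$
Adding these gives $(z'+z'')(X)\le F(X)+\gamma b(X)$, which is~\eqref{eq:safe}.

{\em Inner arcs.} Let $(i_1,j_1),\ldots,(i_q,j_q)$ be those that leave $X$, ordered so that $H_{i_1}\subseteq\ldots\subseteq H_{i_q}$. Define
$$
Z_0=X,\qquad Z'_a=Z_{a-1}\cup H_{i_a},\qquad Z_a=Z'_a\cup C_{i_a}.
$$
Set $Z'_a\cap C_{i_a}$ contains $H_{i_a}\cup\{i_a\}$, so $\Phi(Z'_a\cap C_{i_a})\ge\Phi(C_{i_a})$. By submodularity $\Phi(Z_a)\le\Phi(Z'_a)$. Therefore
$$
\rho(Z_a)+|Z_a-Z'_a|\le\rho(Z'_a)\le\rho(Z_{a-1}).
$$
Node $j_a$ belongs to $Z_a$, but not to $X$ or to any of $H_{i_1},\ldots,H_{i_a}$. So it lies in $Z_{a'}-Z'_{a'}$ for some $a'\le a$. The nodes $j_a$ are distinct, and summing the inequalities gives $\rho(X)\ge q\ge z'(X)$.

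{\em Outer arcs.} Fix $t\in\mathbb R$. By~\eqref{eq:dual} it suffices to show that adding $z''$ to $e$ increases $\sum_k(e_k-t)_+$ by at most $\delta(t)$. The contribution of an arc $(i,j)$ is $\theta(e_i+1-t)-\theta(e_j-t)$, where $\theta(x)=\min\{x_+,1\}$. It is at most 1, and it is positive only if
$$
e_j<e_i+1,\qquad e_i>t-1,\qquad e_j<t+1.
$$
For such an arc $\ell_j\le\ell_i+1$. Since $j\in H_i$, at least $R$ nodes have level in $[\ell_i,\ell_j]$. Each of these nodes $k$, including $i$ and $j$, satisfies $t-2<e_i-1<e_k<e_j+1<t+2$.

Let $K$ be the number of nodes with $|e_k-t|<2$. If no arc contributes positively we are done. Otherwise $K\ge R=4r$, and the total contribution is at most $K/2$.

The maximizer $x$ in the definition of $\Psi(t)$ is a Lipschitz function of $t$ with constant $1/(2\gamma)=r/4$, and it equals $-\Psi'(t)$. Hence $\Psi(t+4)+\Psi(t-4)-2\Psi(t)\le4r$. The same second difference of $\sum_k(e_k-t)_+$ equals $\sum_k(4-|e_k-t|)_+\ge2K$. Thus
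$$
2\delta(t)\ge\delta(t+4)+\delta(t-4)+2K-4r\ge K,
$$
as required.

\myparagraph{Proof of part (c)}
Let $S\ne\varnothing$ be closed, and let $i$ be a node of the lowest level in $S$. Then $H_i\subseteq S\subseteq L_i$, and $S$ is the union of $H_i$ and the fewer than $R$ sets $C_k$ with $k\in S-H_i$. By~\eqref{eq:Ci}, $\rho(S)\le2R^2$. By~\eqref{eq:e}, $F(S)=\rho(S)-e(S)\le2R^2+m^{4/3}/2$.

\section*{Appendix B: Proof of Proposition~\ref{prop:flat}}
We use only the bound $|u|\le2\alpha$ and inequality~\eqref{eq:inblock}. Both are symmetric in $P'$ and $P''$.

\myparagraph{Proof of part (a)}
For a fixed $Y$, inequality~\eqref{eq:inblock} gives
\begin{align*}
\sum\nolimits_{i\in I}D_iu(Y)&\ge u(Y\cup I)-u(Y)\ge-4\alpha&&\forall I\subseteq P'-Y,\\
\sum\nolimits_{i\in I}D_iu(Y)&\le u(Y)-u(Y-I)\le4\alpha&&\forall I\subseteq P'\cap Y.
\end{align*}
So the negative parts of $D_iu(Y)$ over $P'-Y$ sum to at most $4\alpha$, and so do the positive parts over $P'\cap Y$. Given $p',p''$, the value $D_iu(Y)$ is independent of the event $i\in Y$, whose probability is in $[\frac14,\frac34]$. Hence $\sum_{i\in P'}\E|D_iu(Y)|\le32\alpha$.

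Now fix $Y\cap P''$. For $p\in[0,1]$ let $\omega(p)$ be the mean of $u(Y)$ when the nodes of $P'$ are included with probability $p$. Then $\omega'(p)$ and $\omega''(p)$ are the corresponding means of $\sum_{i\in P'}D_iu$ and $\sum_{i,k\in P'}D_iD_ku$. Thus $\omega$ is concave. Since $|\omega|\le2\alpha$, we have $|\omega'|\le32\alpha$ on $[\frac18,\frac78]$. Averaging over $p'$, the mean of $\sum_{i,k\in P'}|D_iD_ku|$ equals $2(\omega'(\frac14)-\omega'(\frac34))\le128\alpha$.

\myparagraph{Proof of part (b)}
Keep $Y\cap P''$ fixed. The difference $D_iu(Y)-D_iu(Y\cup I_0)$ does not depend on whether $i\in I_0$. Given $p'=p$, set $Y\cup I_0$ contains the nodes of $P'$ independently with probability $p+\sigma(1-p)\le p+\sigma$. So the mean in question is at most
$$
2\sigma\int_{1/4}^{3/4}\big(\omega'(p)-\omega'(p+\sigma)\big)\,dp
=2\sigma\Big(\int_{1/4}^{1/4+\sigma}\omega'-\int_{3/4}^{3/4+\sigma}\omega'\Big)\le128\sigma^2\alpha.
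$$

\myparagraph{Proof of part (c)}
We use two standard tools from analysis on the discrete cube: a formula for derivatives of the noise operator (see e.g.~\cite{IvHV}), and the tail argument behind the level-1 inequality (see~\cite{ODonnell}).

Fix $p',p''$. Let $p_k$ be the probability of node $k$, and let $y_k=[k\in Y]$. For $s\in[0,1]$ obtain $Y_s$ from $Y$ by resampling each node independently with probability $s$. Then $Y_s$ has the same distribution as $Y$. For a function $g:2^P\to\mathbb R$ put $T_sg(Y)=\E[g(Y_s)\mid Y]$. This is the multilinear extension of $g$ at the point $\pi_k=(1-s)y_k+sp_k$. Differentiating in $s$ gives
\begin{equation}
g(Y)=T_1g(Y)+\int_0^1\sum_{k\in P}(y_k-p_k)\,T_sD_kg(Y)\,ds.
\label{eq:semigroup}
\end{equation}

We claim that if $|g|\le N^2$ and $0<s\le1$, then
\begin{equation}
\E\big\|(T_sD_jg(Y))_{j\in P''}\big\|_2=O\Big(\min\Big\{N,\frac{\sqrt{\log N}}{s}\Big\}\Big)\cdot\big(\E|g(Y)|+N^{-2}\big),
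\label{eq:gradient}
\end{equation}
and likewise for $P'$. The bound with $N$ follows from $\E|T_sD_jg|\le\E|D_jg|\le4\E|g|$. For the other bound fix $Y$. We have
$$
T_sD_jg(Y)=\E[g(Y_s)\xi_j\mid Y],\qquad \xi_j=\frac{[j\in Y_s]-\pi_j}{\pi_j(1-\pi_j)}.
$$
The variables $\xi_j$ are independent and have mean zero. Each ranges over an interval of length at most $8/s$, since $s/4\le\pi_j\le1-s/4$. Let $a$ be a unit vector and $\xi=\sum_{j\in P''}a_j\xi_j$. Always $|\xi|\le8\sqrt N/s$, and by Hoeffding's inequality $|\xi|>16\sqrt{\ln N}/s$ with probability at most $2N^{-8}$. Therefore
$$
\sum_{j\in P''}a_jT_sD_jg(Y)\le\frac{16\sqrt{\ln N}}{s}\,T_s|g|(Y)+\frac{16}{s}N^{-5}.
$$
Maximizing over $a$ and averaging over $Y$ proves~\eqref{eq:gradient}.

Apply~\eqref{eq:semigroup} to $g=D_iD_ju$, and split the sum according to the block of $k$:
\begin{align*}
M'_{ij}&=T_1D_j(D_iu)(Y)+\int_0^1\sum_{k\in P'}(y_k-p_k)\,T_sD_j(D_kD_iu)(Y)\,ds,\\
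M''_{ij}&=\int_0^1\sum_{k\in P''}(y_k-p_k)\,T_sD_i(D_kD_ju)(Y)\,ds.
\end{align*}
We bound row $i$ of $M'$ by the triangle inequality and~\eqref{eq:gradient} with $g=D_iu$ and $g=D_kD_iu$. For column $j$ of $M''$ we use $g=D_kD_ju$. All these functions satisfy $|g|\le8\alpha\le N^2$. The minimum in~\eqref{eq:gradient} integrates over $s$ to $O(\log^{3/2}N)$. So the expected sum of the norms is at most
$$
O(\log^{3/2}N)\Big(1+\sum_{i\in P'}\E|D_iu|+\sum_{i,k\in P'}\E|D_kD_iu|+\sum_{j,k\in P''}\E|D_kD_ju|\Big).
$$
It remains to average over $p',p''$ and apply part (a).

\section*{Appendix C: Proof of Proposition~\ref{prop:aligned}}
Let $K=7000$. Choose uniformly random $K$-element sets $W'\subseteq P'$ and $W''\subseteq P''$, independently of each other and of $Y$. Put $W=W'\cup W''$, $Y_0=Y-W$ and ${\cal C}=\{Z\mid Y_0\subseteq Z\subseteq Y_0\cup W\}$. Given $W$ and $Y_0$, each member of $\cal C$ equals $Y$ with probability at least $4^{-2K}$. By~\eqref{eq:small},
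$$
\E\sum_{Z\in\cal C}\sum_{k,l\in W}|D_kD_lu(Z)|\le4^{2K}\,\E\sum_{k,l\in W}|D_kD_lu(Y)|=o(1).
$$
So with probability at least $1/2$ all terms on the left are at most $10^{-7}$. Assume that this happens. By~\eqref{eq:inblock} and~\eqref{eq:cross}, for all $Z\in\cal C$, $i\in W'$ and $j\in W''$,
\begin{equation}
\begin{aligned}
\big|D_iG(Z)-D_iG(Y_0)-\mu|Z\cap W''|\big|&\le0.01,\\
\big|D_jG(Z)-D_jG(Y_0)-\mu|Z\cap W'|\big|&\le0.01.
\end{aligned}
\label{eq:drift}
\end{equation}
We show that some $Z\in\cal C$ has an aligned node in $W'$ and one in $W''$.

By the pigeonhole principle there are nodes $i_1,\ldots,i_{140}\in W'$ whose values $\fr(D_iG(Y_0))$ lie in one interval $[x,x+0.02]$. Fix $j\in W''$. Since $\mu=1/128<0.01$, there are $a,a'\in\{0,\ldots,127\}$ such that
$$
\fr(D_jG(Y_0)+\mu a)\in[0.15,0.16],\qquad\fr(x+\mu a')\in[0.15,0.16].
$$
Fix a set $J'\subseteq W''-\{j\}$ of size $a'$, and let $Z_t=Y_0\cup J'\cup\{i_1,\ldots,i_t\}$ for $a\le t\le a+10$. Note that $t\le137$. By~\eqref{eq:drift}, for each such $t$
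$$
\fr(D_jG(Z_t))\in[0.14,0.25],\qquad\fr(D_iG(Z_t))\in[0.14,0.19]\quad\forall i\in\{i_1,\ldots,i_{140}\}.
$$
We have $G(Z_{t+1})-G(Z_t)=D_{i_{t+1}}G(Z_t)$. So modulo 1 the value $G(Z_t)$ makes ten steps, each of length between $0.14$ and $0.19$. These steps go around the whole circle and cannot jump over $[0,0.3]$. Hence $\fr(G(Z_t))\le0.3$ for some $t$, and the nodes $i_{140}$ and $j$ are aligned at this $Z_t$.

Now pick a uniformly random node in each of $W'$ and $W''$. We have shown that both are aligned at $Y$ with probability at least $2c$, where $c=4^{-2K-1}K^{-2}$. These two nodes are uniform in $P'$ and $P''$, and are independent of each other and of $Y$. So the product of the fractions of aligned nodes in $P'$ and in $P''$ has mean at least $2c$. The product lies in $[0,1]$, and therefore it is at least $c$ with probability at least $c$. In that case both fractions are at least $c$.

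\small
\begin{thebibliography}{99}
\bibitem{SMAWK} A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor, and R.~Wilber. Geometric applications of a matrix-searching algorithm. {\em Algorithmica}, 2:195--208, 1987.
\bibitem{Axiotis} K.~Axiotis, A.~Karczmarz, A.~Mukherjee, P.~Sankowski, and A.~Vladu. Decomposable submodular function minimization via maximum flow. In {\em ICML}, 2021. arXiv:2103.03868.
\bibitem{FIM} L.~Fleischer, S.~Iwata, and S.~T. McCormick. A faster capacity scaling algorithm for minimum cost submodular flow. {\em Math. Programming}, 92:119--139, 2002.
\bibitem{Fujishige:80} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. {\em Math. Oper. Res.}, 5:186--196, 1980.
\bibitem{Fujishige:book} S.~Fujishige. {\em Submodular Functions and Optimization}. Elsevier, 2nd edition, 2005.
\bibitem{Harks} T.~Harks. Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. arXiv:2611.25757, 2026.
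\bibitem{HochbaumSingh} D.~S. Hochbaum and V.~Singh. An efficient algorithm for co-segmentation. In {\em ICCV}, 2009.
\bibitem{IvHV} P.~Ivanisvili, R.~van Handel, and A.~Volberg. Rademacher type and Enflo type coincide. {\em Annals of Math.}, 192:665--678, 2020.
\bibitem{Iwata} S.~Iwata. A capacity scaling algorithm for convex cost submodular flows. {\em Math. Programming}, 76:299--308, 1997.
\bibitem{IFF} S.~Iwata, L.~Fleischer, and S.~Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. {\em J. ACM}, 48:761--777, 2001.
\bibitem{Kohli} P.~Kohli, M.~P. Kumar, and P.~H.~S. Torr. $P^3$ \& beyond: Move making algorithms for solving higher order functions. {\em IEEE Trans. PAMI}, 31:1645--1656, 2009.
\bibitem{Kolmogorov} V.~Kolmogorov. Minimizing a sum of submodular functions. arXiv:1006.1990, 2010. Journal version: {\em Discrete Applied Math.}, 160:2246--2258, 2012.
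\bibitem{LSW} Y.~T. Lee, A.~Sidford, and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In {\em FOCS}, 2015.
\bibitem{ODonnell} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
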